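# Better Squared than Exchanged: A One-Step Proof of the Tight Bound for Rule Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rule boosting prunes its search with the best objective value attainable on any subset of the data points that a rule covers. Boley, Teshuva, Le Bodic, and Webb showed that this value is attained by a prefix or a suffix of the points, sorted by the ratio of their first and second loss derivatives. Their proof combines a sign reduction, an exchange argument, and a convexity lemma. Here, we prove the full theorem by expanding one square. Comparing an optimal subset with the subsets that differ from it in a single point shows directly that it is cut out by a strict threshold on the ratio. The argument needs no lemma, no induction, and no auxiliary optimization problem, and it applies to every optimal subset.

## 1 Introduction

Branch-and-bound rule learners depend on bounds that are both tight and cheap. For second order gradient boosting, the natural tight bound is a maximum over exponentially many sets of data points. The main theorem of Boley et al. [1, Thm. 3.1] reduces these to linearly many candidates, namely the prefixes and suffixes of one sorted sequence. Later work on rule boosting continues to rely on this result [12].

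This paper shows that the theorem is already contained in the most basic consequence of optimality: *neither removing nor adding one point improves an optimal set*. Once denominators are cleared, these two conditions compare each point with one and the same threshold.

### 1.1 Related Work

Bounds obtained by maximizing over all subsets of the covered points are known in rule discovery as *tight optimistic estimators* [5, 8]. We know of three earlier routes to the structure of the maximizer.

The *exchange argument* of [1] first restricts attention to gradients of one sign. It then removes violations of the sorted order step by step, using an inequality in six variables that is proved by differentiation.

*Convexity arguments* give ordering results for whole classes of objectives. Examples are the partitioning theorem of Chakravarty, Orlin, and Rothblum [2] and Neill's linear-time subset scanning theorem [9] for quasi-convex functions of two additive statistics. These predate [1] and contain the core of its result, so invoking them would only move the work elsewhere.

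*Fixed-weight arguments* introduce a continuous parameter such that the objective becomes additive over points when the parameter is held fixed. Speakman et al. [10] use this device for penalized subset scanning. Hou and Kwok [7, Prop. 3.2] use it for ternary weight quantization, where they obtain a threshold at half the optimal weight. Adapted to boosting, this is the simplest earlier argument that we know, and we spell it out for comparison in Sec. 4.

Our proof combines two other classical ideas. Clearing the denominator of a ratio at its optimal value is standard in *fractional programming* [4]; see [6] for 0-1 problems with a linear numerator. Testing *single-point moves* is the principle of Hartigan's method for $k$-means, whose stable partitions Telgarsky and Vattani [11] showed to be separated by a gap. Neither idea is ours. Our observation is that together they settle the boosting bound in one step.

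### 1.2 Contributions

1. We give a self-contained proof of the main theorem of [1] (Thm. 3.1, Sec. 3.1). A single computation covers gradients of mixed signs, tied ratios, and every regularization parameter $\lambda\ge 0$.
2. The same computation describes all optimal subsets, and even all locally optimal subsets of positive value. It also accommodates vanishing second derivatives (Sec. 3.2).
3. We compare the proof with the three earlier routes (Sec. 4).

## 2 Gradient Rule Boosting

### 2.1 Objective Function

In one boosting round, each data point $i\in\{1,\dots,n\}$ carries **gradient statistics** $g_i\in\mathbb R$ and $h_i>0$, the first and second derivative of its loss at the current prediction. Given a **regularization parameter** $\lambda\ge0$ and an index set $J$, write

$$
G_J=\sum_{i\in J}g_i,\qquad D_J=\lambda+\sum_{i\in J}h_i .
$$

Second order boosting [1, 3] assigns to a rule covering $J\neq\emptyset$ the **weight** $-G_J/D_J$ and the **objective value**

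$$
\mathrm{obj}(J)=\frac{G_J^2}{2nD_J}. \tag{2.1}
$$

We set $\mathrm{obj}(\emptyset)=0$, which agrees with (2.1) whenever $\lambda>0$.

### 2.2 Bounding Function

If a rule covers the index set $I$, then each of its refinements covers a subset of $I$. Hence no refinement has a value above the **tight bound**

$$
\mathrm{bnd}(I)=\max\{\mathrm{obj}(J):J\subseteq I\}.
$$

We call $J^*\subseteq I$ **optimal** if it attains this maximum. Such a set exists because $I$ is finite.

If $g_i=0$ for all $i\in I$, then $\mathrm{bnd}(I)=0$ and there is nothing to compute. We exclude this case. It is also excluded tacitly in [1, Thm. 3.1], whose conclusion asserts that some gradient is non-zero.

## 3 A Direct Proof of the Tight Bound

### 3.1 Optimal Subsets

The following is the theorem of [1], with "some optimal subset" strengthened to "every optimal subset".

**Theorem 3.1.** *Let $I=\{i_1,\dots,i_m\}$ contain an index with non-zero gradient, and suppose that*

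$$
\frac{g_{i_1}}{h_{i_1}}\ge\frac{g_{i_2}}{h_{i_2}}\ge\dots\ge\frac{g_{i_m}}{h_{i_m}},
$$

*with ties broken arbitrarily. Then every optimal $J^*\subseteq I$ has, for some $l>0$, one of the forms*

$$
J^*=\{i_1,\dots,i_l\}\quad\text{with}\quad g_{i_l}>0, \tag{3.1}
$$

$$
J^*=\{i_{m-l+1},\dots,i_m\}\quad\text{with}\quad g_{i_{m-l+1}}<0. \tag{3.2}
$$

*Proof.* Put $G=G_{J^*}$, $D=D_{J^*}$, and $M=2n\,\mathrm{obj}(J^*)$. Some singleton has positive value, so $M>0$, $J^*\ne\emptyset$, and $G\neq0$. By optimality, $G_J^2\le MD_J$ for all $J\subseteq I$, including $J=\emptyset$. Removing an index $i$ from $J^*$, or adding it, therefore gives

$$
(G\mp g_i)^2\le M(D\mp h_i).
$$

Expand the square and subtract $G^2=MD$:

$$
\begin{aligned}
2Gg_i&\ \ge\ Mh_i+g_i^2 &&\text{for } i\in J^*,\\
2Gg_i&\ \le\ Mh_i-g_i^2 &&\text{for } i\in I\setminus J^*.
\end{aligned}\tag{3.3}
$$

In the first line $g_i\ne0$, because $Mh_i>0$. Hence

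$$
J^*=\{i\in I:\ 2G\,g_i/h_i>M\}. \tag{3.4}
$$

If $G>0$, these are the indices whose ratio exceeds the positive number $M/(2G)$, which gives (3.1). If $G<0$, they are the indices whose ratio lies below the negative number $M/(2G)$, which gives (3.2). ∎

### 3.2 Consequences

**Linear time.** Given $I$ in sorted order, one forward and one backward pass with running sums evaluate (2.1) on all prefixes and suffixes. By Thm. 3.1, this computes $\mathrm{bnd}(I)$ in $O(|I|)$ arithmetic operations. As in [1], one sort per boosting round suffices, since filtering a sorted list keeps it sorted.

**Local optima.** The proof uses only that $J^*$ has positive value and cannot be improved by removing or adding one index. Its conclusion therefore holds for every such set. The threshold $M/(2G)=G/(2D)$ is minus one half of the rule weight, and by (3.4) points with equal ratios are never separated.

**Vanishing second derivatives.** For losses that are not strictly convex, one takes $\lambda>0$ and may have $h_i=0$. Discard the indices with $g_i=h_i=0$, which affect no objective value, and read $g_i/0$ as $\pm\infty$ according to the sign of $g_i$. The derivation of (3.3) is unchanged. For an index with $h_i=0$, it shows that $i\in J^*$ exactly when $Gg_i>0$. Thus (3.4) and Thm. 3.1 remain valid.

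## 4 Comparison

In this section we list what each earlier route needs in order to reach the conclusion of [1]. None of it is used in Sec. 3.

**Exchange argument.** The proof in [1] has five parts:

1. a reduction to positive gradients;
2. a descent on the number of sorting violations;
3. a separate computation for singletons when $\lambda=0$;
4. an inequality between ratios that places an intermediate value below a one-parameter curve;
5. a second-derivative calculation showing that this curve is convex.

All five disappear. The exchange argument compares an included point with an excluded point, which couples their statistics. In (3.3), each point is compared only with the common quantities $G$ and $M$.

**Convexity.** A self-contained proof along this route must verify the convexity of $(x,y)\mapsto x^2/(\lambda+y)$, with care at the origin when $\lambda=0$. It must then prove the general ordering theorem, for instance by identifying the relevant vertices of the convex hull of all subset sums. Finally, it must recover the sign conditions in (3.1) and (3.2). This route covers many more objectives than ours, but for (2.1) each of these steps is avoidable.

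**Fixed weight.** To adapt the idea of [7, 10], define

$$
\Phi(J,w)=-\lambda w^2-\sum_{i\in J}\left(2wg_i+w^2h_i\right).
$$

First, solve the continuous problem for each $J$ to get $\max_w\Phi(J,w)=2n\,\mathrm{obj}(J)$. Second, take a jointly optimal pair $(J^*,w^*)$, for which $w^*\neq0$ because the optimal value is positive. Third, solve the discrete problem for this $w^*$, obtaining the maximizer $T=\{i\in I:2w^*g_i+(w^*)^2h_i<0\}$. Fourth, transfer optimality back through

$$
2n\,\mathrm{obj}(T)\ge\Phi(T,w^*)\ge\Phi(J^*,w^*)=2n\,\mathrm{obj}(J^*).
$$

The prefix or suffix is then read off from $T$ as it is from (3.4).

This argument is also short, and our saving over it lies more in structure than in length. It needs an extra variable, a second objective, two partial maximizations, and a second candidate set. The proof of Thm. 3.1 replaces all of these by one subtraction.

The subtraction also yields more, because holding the weight fixed loses the terms $g_i^2$ in (3.3). For example, take $\lambda=0$, $g=(5,2)$, and $h=(1,1)$. The set $\{1,2\}$ has weight $-7/2$ and is the unique best set for that weight, since both ratios exceed $7/4$. Yet (3.3) rejects it at $i=2$, where $2\cdot7\cdot2<49/2+4$. Indeed, $\{1\}$ is better, as $25>49/2$.

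## 5 Conclusions

The linear-time bound behind optimal rule boosting follows from the single-point optimality conditions of its objective. With the denominator cleared, the linear term of an expanded square supplies the threshold, and the quadratic term makes the separation strict. The order of the points, the common sign of the selected gradients, and the treatment of ties all come from the one pair of inequalities (3.3).
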